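# On a minimax optimal transformation of inter-point distances for nearest neighbor classification of high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Dutta and Ghosh (2016) proved that a nearest neighbor rule based on inter-point distances classifies perfectly as the dimension $d$ grows, even when the classes consist of hidden sub-classes. Their theorem keeps the sample size $n$ and the number $R$ of sub-classes fixed, and it needs differences of order $d$ in location or scale. In this article, we remove these restrictions by means of a new transformation of the distances. The resulting classifier has no tuning parameter and runs in polynomial time. Under moment conditions alone, we bound its misclassification probability for all $n$, $d$ and $R$ and every covariance spectrum. For $R\ge3$, we show that no classifier can improve this bound by more than a universal constant. For bounded spectra, the critical squared distance between means is $R+R\sqrt{d/n}$.

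**Keywords** HDLSS data · Hidden sub-classes · Hubness · Inter-point distances · Minimax risk · Misclassification probability

## 1 Introduction

The nearest neighbor (NN) classifier (see, e.g., Cover and Hart 1967) gives a test observation $\mathbf z$ the label of the closest training observation. For high dimension, low sample size (HDLSS) data, it is hampered by concentration of distances (Hall et al. 2005) and by hubs (Radovanovic et al. 2010). For instance, if $\mathbf X$ and $\mathbf Y$ are independent, with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and dispersion matrices $\Sigma_1,\Sigma_2$, then
$$E\|\mathbf X-\mathbf Y\|^2=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2+\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2. \tag{1}$$
When distances stay close to their expectations, the class with the smaller trace may attract every test case.

Dutta and Ghosh (2016) dealt with this by replacing each observation with the vector of its distances from the training observations, divided by $\sqrt d$. The 1-NN rule on these vectors is called NN-TRIPD. Their Theorem 2(b) allows each class to be a mixture of sub-classes, each represented at least twice in the training sample. Any two sub-classes of different classes must have either a squared distance between means, or a difference between traces, of order $d$. Under moment and mixing conditions, the misclassification probability of NN-TRIPD with the $l_p$ norm, $0<p\le1$, then tends to zero as $d\to\infty$. Both $n$ and $R$ are fixed, and the case of growing $n$ was left open.

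Several related classifiers have been proposed since (see, e.g., Pal et al. 2016; Roy et al. 2022; Ghosh et al. 2024), with guarantees for fixed $n$. Centroid-type rules (Chan and Hall 2009; Aoshima and Yata 2014) can detect much smaller location differences, but they do not cover hidden sub-classes. The sharpest results that we know for mixtures come from clustering. They need either sub-Gaussian components (Giraud and Verzelen 2019) or more observations than variables (Diakonikolas et al. 2023).

In this article, we determine the minimax misclassification probability for hidden sub-classes separated in location or scale, up to universal constants (Theorems 1 and 2). A single classifier based on inter-point distances attains it for all values of the parameters. Under the assumptions of Dutta and Ghosh, this classifier is asymptotically perfect both for fixed $n$ and for $n$ growing at any rate (Theorem 3). All proofs are collected in the Appendix.

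## 2 Transformation based on inter-point distances for growing samples

Let $P_1,\ldots,P_R$ be sub-class distributions on $\mathbb R^d$, each belonging to one of $J\ge2$ classes. Write $\boldsymbol\mu_s$ and $\Sigma_s$ for the mean and the dispersion matrix of $P_s$, and put $\theta_s=\operatorname{tr}\Sigma_s$. An observation is drawn from $P_s$ with probability $w_s\ge0$, where $\sum_sw_s=1$. No lower bound is placed on the probability of a class or a sub-class. Unless stated otherwise, the $n$ training observations and $\mathbf z$ are independent draws of this kind. Only the class labels of the training observations are recorded.

We call $v$ a *variance bound* if $Var\|\mathbf X-\mathbf Y\|^2\le v$ for independent $\mathbf X\sim P_s$ and $\mathbf Y\sim P_{s'}$, for all $s,s'$. The moment and mixing conditions of Dutta and Ghosh serve to give $v=o(d^2)$ (see the proof of their Lemma 1). Once $n$ grows, this concentration property no longer suffices for NN-TRIPD.

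**Proposition 1** *For every $p\in(0,1]$, there is a sequence of problems with $J=R=2$, equal priors, $n\to\infty$, $n=o(d)$, $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2\ge d/2$ and $v=o(d^2)$, along which NN-TRIPD with the $l_p$ norm misclassifies an observation from class-1 with probability tending to 1.*

In this example, a vanishing fraction of class-2 becomes a set of hubs in the transformed space. A better method must limit the influence of such observations. To gain from a large sample, it must also average out the noise in individual distances.

## 3 A new transformation based on smoothed distances

Insert $\mathbf z$ at a uniformly random position in the training sample. Call the resulting list $\mathbf x_1,\ldots,\mathbf x_N$, where $N=n+1$, and put $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$. In Steps 1–4, arbitrary choices and ties are settled by position in this list. The principal submatrix of a matrix $A$ on an index set $S$ is denoted by $A_S$.

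### 3.1 The transformation

By (1), given the sub-class memberships, $ED$ agrees with a matrix of low rank off the diagonal. We therefore fill in the diagonal, discard harmful rows, and take a low rank approximation.

*Step 1 (filling).* Among matchings of $\{1,\ldots,N\}$ of maximum size, find one of minimum total weight, the weights being the $D_{ij}$. Take one member of each pair, and match these members in the same way. This joins all but at most three indices into groups of four. For $i$ in a group, take two other members $j,j'$ and set
$$A_{ii}=D_{ij}+D_{ij'}-D_{jj'}.$$
Set $A_{ii}=0$ for the remaining indices, and $A_{ij}=D_{ij}$ for $i\ne j$.

*Step 2 (trimming).* Fix an integer $r\ge1$. Start from $S_0=\{1,\ldots,N\}$, and give each index one unit of credit. If $|S_t|<3r$, put $S_{t+1}=S_t$. Otherwise, consider the orthogonal projection onto the span of $3r$ eigenvectors of $A_{S_t}$ with the largest absolute eigenvalues, and let $\ell_i$ be its diagonal entries. Charge each $i\in S_t$ the amount $x\ell_i$, with $x\ge0$ as large as the credits allow. Delete one index with no credit left to obtain $S_{t+1}$.

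*Step 3 (smoothing).* Fix $t\ge0$. Let $\hat T$ consist of these $3r$ terms of the spectral decomposition of $A_{S_t}$, with $\hat T=A_{S_t}$ if $|S_t|<3r$. For $i,j\in S_t$, define
$$q_{ij}=\hat T_{ij}-\tfrac12(\hat T_{ii}+\hat T_{jj}),\qquad \hat h_i=\tfrac12\hat T_{ii}.$$
Here $q_{ij}$ measures a difference in location, and $\hat h_i$ measures scale.

### 3.2 The classifier

To prevent hubs, we let each observation serve as a neighbor only once.

*Step 4 (pairing).* Fix $k\ge1$. Choose $\min(k,|S_t|)$ of the values $\hat h_i$ successively, each as far as possible from those already chosen. Round every $\hat h_i$ to the nearest chosen value $\tilde h_i$. Let $\tau$ be one of the at most $k^2$ numbers $|\tilde h_i-\tilde h_j|$, zero included. Go through the pairs $i\neq j$ with $|\tilde h_i-\tilde h_j|\le\tau$ in increasing order of $q_{ij}$, and match a pair whenever both members are still free.

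*Step 5 (voting).* Each $c=(r,t,k,\tau)$ with $1\le r,k\le N$ and $0\le t\le N$ gives one matching. Let $\hat L(c)$ count the training observations that are unmatched (including deleted ones) or matched with a training observation of another class. If $\mathbf z$ is matched, $c$ votes for the class of its partner with weight
$$\pi_c\exp\{-\hat L(c)\},\qquad \pi_c=2^{-(r+t+k+1)}k^{-2}.$$
The class with the largest total weight wins.

For very small samples, we add a preliminary check based on the dissimilarity of Pal et al. (2016). Let $\nu(i)$ be the first $j\ne i$ that minimizes $\sum_{l\ne i,j}|D_{il}-D_{jl}|$. Suppose that $i$ and $\nu(i)$ have the same label whenever both are training indices. In that case, $\mathbf z$ receives the label of its own neighbor under $\nu$. Otherwise, we use the vote.

We call this the NN classifier after **TR**ansformation based on **S**moothed **D**istances (NN-TRSD).

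## 4 Misclassification probability of NN-TRSD

### 4.1 Distributions with a given covariance spectrum

Fix $\lambda_1\ge\cdots\ge\lambda_d\ge0$, with $\lambda_k=0$ for $k>d$. Also fix $V\in[0,\infty]$ and $\alpha,\beta>0$. We consider the following assumptions.

$(B1)$ *For every $k$, the $k$-th largest eigenvalue of $\bar\Sigma=\sum_sw_s\Sigma_s$ is at most $\lambda_k$.*

$(B2)$ $\sum_sw_s\,Var_{\mathbf X\sim P_s}\|\mathbf X-\boldsymbol\mu_s\|^2\le V$.

$(B3)$ *If $s$ and $s'$ belong to different classes, then $\|\boldsymbol\mu_s-\boldsymbol\mu_{s'}\|^2\ge\alpha$ or $|\theta_s-\theta_{s'}|\ge\beta$.*

No independence or mixing is assumed for the component variables, and sub-classes of the same class need not be separated. Put
$$\gamma=\min(\alpha,\beta),\qquad \kappa=\sum_{k\le R}\lambda_k,\qquad F=\sum_{k>R}\lambda_k^2,\qquad \Lambda=\sum_k\lambda_k,$$
and define
$$\varepsilon=\frac Rn+\frac\kappa\gamma+\Big(\frac{R^2F}{n\gamma^2}\Big)^{1/3}+\min\Big\{\frac V{\beta^2},\frac\Lambda\beta\Big\}. \tag{2}$$

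**Theorem 1** *There is a universal constant $C$ such that, under $(B1)$–$(B3)$, the misclassification probability of NN-TRSD is at most $C\varepsilon$.*

The classifier is not told $R$, $\alpha$, $\beta$, $V$ or the spectrum. The next theorem shows that knowing them, or using the full data in place of the distances, gains at most a constant factor.

**Theorem 2** *There is a universal constant $c_0>0$ with the following property. Let $R\ge3$, and let $n,d,(\lambda_k),V,\alpha,\beta$ be arbitrary. For every classifier, possibly randomized, there is a problem satisfying $(B1)$–$(B3)$ on which its misclassification probability is at least $c_0\min(1,\varepsilon)$.*

The four terms in (2) arise, in order, from unseen sub-classes, overlap in location, estimation of the means, and overlap in scale.

Suppose that fourth moments are bounded, and that the correlation matrices of the variables and of their centered squares have bounded absolute row sums, uniformly over the sub-classes. Then one can take $\lambda_k=O(1)$ and $V=O(d)$. Substituting in (2) gives the exact boundary for this range of parameters.

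**Corollary 1** *Let $\lambda_1=\cdots=\lambda_d=1$, $V=d$ and $3\le R\le d/2$. The worst case misclassification probability can tend to 0 if and only if*
$$R=o(n),\qquad \frac{\min(\alpha,\beta)}{R+R\sqrt{d/n}}\to\infty,\qquad \frac{\beta}{\sqrt d}\to\infty,$$
*and NN-TRSD then achieves this. In particular, if $\alpha$ and $\beta$ are of order $d$, the condition is $R=o(\min(n,d))$.*

### 4.2 Distributions with concentrated distances

We now return to the weaker form of concentration used by Dutta and Ghosh.

**Theorem 3** *Suppose that $v$ is a variance bound and that $(B3)$ holds.*

*(a) The misclassification probability of NN-TRSD is at most $C'(R/n+\sqrt{Rv}/\gamma)$, where $C'$ is universal.*

*(b) Suppose instead that the sub-class memberships are fixed, with at least two training observations from each sub-class. Then this probability is at most $(n+1)^2\sqrt v/\gamma$.*

Under the hypotheses of Theorem 2(b) of Dutta and Ghosh, $R$ is fixed, $v=o(d^2)$, and $\gamma$ can be taken of order $d$. Part (b) therefore gives their conclusion for NN-TRSD. Part (a) extends it to $n\to\infty$ at any rate. It also shows that NN-TRSD is asymptotically perfect in the example of Proposition 1.

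## 5 Some discussions on NN-TRSD

For $R$ sub-Gaussian groups of equal size with bounded spectra, Giraud and Verzelen (2019) showed that relaxed $K$-means works when all squared distances between means exceed a multiple of $R+R\sqrt{d/n}$. Their method needs $R$, and their stronger assumptions yield exponentially small errors. Diakonikolas et al. (2023) reach separation of order $R$ for equally weighted mixtures with bounded covariances, but with $n$ larger than $d$. In the supervised problem, Theorem 1 reaches the former scale under moment conditions, without requiring $n>d$. It also covers unknown $R$, arbitrary weights and separation in scale. We know of no earlier result that gives the rate (2).

Several ingredients are borrowed.

- The three-point formula of Step 1 appears in Royer (2017). Li et al. (2025) combined it with optimal assignments under sub-Gaussian noise.
- Step 2 adapts the subspace filter of Diakonikolas et al. (2021) to indefinite matrices, with charging as in Bar-Yehuda and Even (1981).
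- Step 4 uses the traversal of Gonzalez (1985), and Step 5 is exponential weighting (see, e.g., Catoni 2007).
- Lemma 1 is a variant of the barrier method (Batson et al. 2012; Srivastava and Vershynin 2013; Charikar et al. 2017). Rebrova and Vershynin (2018) studied a similar deletion problem for matrices with independent entries.
- Theorem 3(b) follows the reasoning of Pal et al. (2016) and Sarkar and Ghosh (2020). It is included to cover fixed $n$.

Computing $D$ takes $O(n^2d)$ operations. The remaining work consists of two optimal matchings, $O(n^2)$ spectral decompositions and $O(n^5)$ greedy pairings. It does not depend on $d$, but it must be repeated for each test case.

## 6 Concluding remarks

We have found the order of the minimax misclassification probability for hidden sub-classes that differ in location or scale, and shown that inter-point distances suffice to attain it. The contribution is theoretical: our constants are large, and we report no numerical experiments. The lower bound concerns the whole moment class, so smaller errors are possible in narrower models such as the Gaussian one. Differences beyond location and scale, as studied by Roy et al. (2022), are not covered.

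## Appendix: Proofs and mathematical details

For a matrix, $\|\cdot\|$ is the operator norm and $\mathrm{sv}_j$ is the $j$-th largest singular value, taken to be 0 if $j$ exceeds the size. The symbol $\preceq$ denotes the positive semi-definite order. The $k$-th coordinate vector is $\mathbf e_k$.

**Lemma 1** *Let $\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_N$ be i.i.d. with $E\boldsymbol\zeta_1\boldsymbol\zeta_1^T=\Gamma$. Put $W_{ij}=\boldsymbol\zeta_i^T\boldsymbol\zeta_j$ for $i\ne j$, and $W_{ii}=0$. For every positive $\eta\ge6N\|\Gamma\|$, there is a random set $S$ with $\|W_S\|\le\eta$ and*
$$E(N-|S|)\le24N^2\operatorname{tr}(\Gamma^2)/\eta^2.$$

*Proof of Lemma 1* Fix $\sigma\in\{-1,1\}$. Consider matrices $Z$ formed by stacking blocks, each of which is either an observation $\boldsymbol\zeta_i^T$ or a placeholder $\sqrt3\,\Gamma^{1/2}$. Let $K$ be $ZZ^T$ with the diagonal entries that belong to observations set to zero. Call $Z$ admissible if $\eta I-\sigma K$ is positive definite. In that case put $H=Z^T(\eta I-\sigma K)^{-1}Z$, with $H=0$ for the empty stack. Removing a block preserves admissibility.

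Append a block $U$ to an admissible stack. The Schur complement of the old part is $Q=\eta-UHU^T$ for an observation, and $Q=\eta I-3\sigma\Gamma-UHU^T$ for a placeholder. The new stack is admissible exactly when $Q$ is positive definite. Block inversion then shows that $H$ becomes
$$H+(I+\sigma H)U^TQ^{-1}U(I+\sigma H). \tag{3}$$

Start with $N$ placeholders. Here $\|ZZ^T\|=3N\|\Gamma\|\le\eta/2$, so the stack is admissible and its matrix satisfies $H_0\preceq6N\Gamma/\eta$. At stage $i$, remove one placeholder and let $H$ be the matrix of the remaining stack. It depends only on $\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_{i-1}$. Append $\boldsymbol\zeta_i^T$ if $\boldsymbol\zeta_i^TH\boldsymbol\zeta_i\le\eta/2$, and reject $i$ otherwise. The result is admissible; call its matrix $H_i$.

For the removed placeholder, $0\prec Q\preceq(3\eta/2)I$. For an accepted observation, $Q\ge\eta/2$. Hence (3) gives
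$$H_{i-1}\succeq H+\frac2\eta(I+\sigma H)\Gamma(I+\sigma H),\qquad H_i\preceq H+\frac2\eta(I+\sigma H)\boldsymbol\zeta_i\boldsymbol\zeta_i^T(I+\sigma H).$$
It follows that $EH_i\preceq EH_{i-1}$, and so $EH\preceq EH_{i-1}\preceq H_0$. By Markov's inequality, $i$ is rejected with probability at most
$$(2/\eta)\operatorname{tr}(\Gamma H_0)\le12N\operatorname{tr}(\Gamma^2)/\eta^2.$$

After stage $N$, no placeholder remains, so $\sigma W\preceq\eta I$ on the accepted indices. Let $S$ be the set of indices accepted for both values of $\sigma$. □

**Lemma 2** *Apply Step 2 to a symmetric $N\times N$ matrix $A$. If $\mathrm{sv}_{r+1}(A_G)\le\omega$ for some index set $G$, then $\mathrm{sv}_{3r}(A_{S_t})\le7\omega$ for some $t\le\min\{N,12(N-|G|)\}$.*

*Proof of Lemma 2* Consider a stage at which $M=A_{S_t}$ has $\phi=\mathrm{sv}_{3r}(M)>7\omega$. Let $\mathcal E$ be the $3r$-dimensional space used in Step 2, and $Q$ the projection onto it. Let $\Pi_1$ and $\Pi_0$ be the coordinate projections onto $S_t\cap G$ and $S_t\setminus G$. We claim that
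$$\sum_{i\in S_t\setminus G}\ell_i=\operatorname{tr}(Q\Pi_0)\ge r/4. \tag{4}$$

Suppose not. Then the quadratic form $\|\Pi_0\mathbf a\|^2$ on $\mathcal E$ has fewer than $r$ eigenvalues above $1/4$. So there is a subspace $\mathcal E_0\subset\mathcal E$, of codimension less than $r$, on which $\|\Pi_0\mathbf a\|\le\|\mathbf a\|/2$ and $\|\Pi_1\mathbf a\|\ge\sqrt3\|\mathbf a\|/2$. Since $M$ maps $\mathcal E$ into itself, the space
$$\mathcal E_1=\{\mathbf a\in\mathcal E_0:\ MQ\Pi_1\mathbf a\in\mathcal E_0\}$$
has dimension greater than $r$.

Take a unit vector $\mathbf a\in\mathcal E_1$ and put $\mathbf u=\Pi_1\mathbf a$. Then $\|Q\mathbf u\|\ge\mathbf a^T\mathbf u\ge3/4$, and $\|(I-Q)\mathbf u\|=\|(I-Q)\Pi_0\mathbf a\|\le1/2$. The matrix $M$ multiplies lengths by at least $\phi$ on $\mathcal E$, and by at most $\phi$ on $\mathcal E^\perp$. As $MQ\mathbf u\in\mathcal E_0$,
$$\|\Pi_1M\mathbf u\|\ge\frac{\sqrt3}2\|MQ\mathbf u\|-\|M(I-Q)\mathbf u\|\ge\Big(\frac{3\sqrt3}8-\frac12\Big)\phi\ge\frac\phi7\|\mathbf u\|.$$
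Since $\Pi_1$ is injective on $\mathcal E_1$, this gives $\mathrm{sv}_{r+1}(A_{S_t\cap G})\ge\phi/7>\omega$. Singular values cannot increase on passing to a submatrix, so we have a contradiction, and (4) holds.

Now $\sum_i\ell_i=3r$. At every such stage, at least one twelfth of the charge therefore falls outside $G$, where the total credit is $N-|G|$. If the first $t$ stages are of this kind, then $t\le N$ indices have been deleted and the total charge is at least $t$. Hence $t\le12(N-|G|)$. □

*Proof of Theorem 1* All constants implicit in $O(\cdot)$ are universal. Put $b=N\varepsilon$ and $\eta=6\gamma b/R$. By (2), $b\ge R$, and so $\eta\ge6\gamma$.

*(i) Decomposition.* Let $s_i$ be the sub-class of $\mathbf x_i$, and put $\boldsymbol\xi_i=\mathbf x_i-\boldsymbol\mu_{s_i}$. Let $\Pi$ project onto the span of the $R$ means and $\min(R,d)$ leading eigenvectors of $\bar\Sigma$. Define
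$$\mathbf y_i=\boldsymbol\mu_{s_i}+\Pi\boldsymbol\xi_i,\qquad \boldsymbol\zeta_i=(I-\Pi)\boldsymbol\xi_i,\qquad h_i=\|\boldsymbol\zeta_i\|^2,$$
and $T_{ij}=\|\mathbf y_i-\mathbf y_j\|^2+h_i+h_j$ for all $i,j$. With $W$ as in Lemma 1,
$$D_{ij}=T_{ij}-2W_{ij}\quad\text{for } i\ne j. \tag{5}$$
As $\Pi$ has rank at most $2R$, the rank of $T$ is at most $r:=\min(N,2R+2)$, and $E\|\Pi\boldsymbol\xi_i\|^2\le2\kappa$.

The matrix $\Gamma=(I-\Pi)\bar\Sigma(I-\Pi)$ satisfies $\|\Gamma\|\le\lambda_{R+1}\le\kappa/R$ and $\operatorname{tr}\Gamma^2\le F$. Since $\gamma\varepsilon\ge\kappa$, we have $\eta\ge6N\|\Gamma\|$. Since $\varepsilon^3\ge R^2F/(n\gamma^2)$, we have $24N^2F/\eta^2\le b$.

Call $i$ *good* if it belongs to the set given by Lemma 1 and
$$\|\Pi\boldsymbol\xi_i\|^2\le\gamma/100,\qquad \big|\|\boldsymbol\xi_i\|^2-\theta_{s_i}\big|\le\beta/100. \tag{6}$$
The variable $\big|\|\boldsymbol\xi_i\|^2-\theta_{s_i}\big|$ has mean at most $2\Lambda$ and second moment at most $V$. By Markov's inequality, the number $B$ of indices that are not good satisfies $EB=O(b)$. Parts (ii)–(iv) are deterministic.

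*(ii) Filling.* Consider either matching in Step 1. Call an edge $\{i,j\}$ *long* if both ends are good and $\|\mathbf y_i-\mathbf y_j\|^2>5\eta$. For good $i,j$ we have $|W_{ij}|\le\eta$. So, by (5), a long edge has $D_{ij}>h_i+h_j+3\eta$. By (6), two good indices of the same sub-class have $D_{ij}\le h_i+h_j+3\eta$.

View the long edges as a multigraph on the $R$ sub-classes. It has no loops. Suppose that it has a cycle, possibly of length two. Each sub-class on the cycle contains two distinct endpoints of the cycle's edges. Match these two with each other instead. The terms $h_i$ contribute the same total as before, so the weight strictly decreases, which is impossible. Thus each matching has at most $R-1$ long edges.

Let $G_1$ be the union of the groups of four that have only good indices and no long edge. Then $N-|G_1|\le4B+8R$. Within such a group, any two members are joined by at most three edges, so $\|\mathbf y_i-\mathbf y_j\|^2\le45\eta$. By (5),
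$$|A_{ii}-T_{ii}|\le90\eta+6\eta\quad\text{for } i\in G_1.$$
Consequently $\|(A-T)_{G_1}\|\le98\eta$, and $\mathrm{sv}_{r+1}(A_{G_1})\le98\eta$.

*(iii) Trimming and smoothing.* Lemma 2 gives $t=O(B+b)$ with $\|\hat T-A_{S_t}\|\le686\eta$. On $G_1\cap S_t$, the matrix $\Delta=\hat T-T$ therefore has norm at most $784\eta$ and rank at most $4r$. With $|\Delta|=(\Delta^2)^{1/2}$, we get $\operatorname{tr}|\Delta|=O(R\eta)=O(\gamma b)$.

Let $G_2$ consist of the $i\in G_1\cap S_t$ with $|\Delta|_{ii}\le\gamma/100$. Then $B_2:=N-|G_2|=O(B+b)$. The spectral decomposition and the Cauchy–Schwarz inequality give $\Delta_{ij}^2\le|\Delta|_{ii}|\Delta|_{jj}$. Using also (6) and $h_i=\|\boldsymbol\xi_i\|^2-\|\Pi\boldsymbol\xi_i\|^2$, we obtain, for $i,j\in G_2$,
$$\big|q_{ij}-\|\mathbf y_i-\mathbf y_j\|^2\big|\le\gamma/50,\qquad|\hat h_i-\theta_{s_i}|\le\beta/40. \tag{7}$$

*(iv) Pairing.* Take $k=\min(N,B_2+R)$, and let $\delta$ be the largest rounding error in Step 4. If $\delta>0$, then $k=B_2+R$, and there are $k+1$ indices whose values $\hat h_i$ are pairwise at least $\delta$ apart. Two of them lie in $G_2$ and share a sub-class. Hence $\delta\le\beta/20$ by (7).

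Take for $\tau$ the largest permitted value not exceeding $\beta/2$. Call a pair *close* if $|\tilde h_i-\tilde h_j|\le\beta/2$ and $q_{ij}\le\gamma/2$. Step 4 examines all close pairs before any other pair. For $i,j\in G_2$, (6) and (7) give the following.

- If $s_i=s_j$, then $q_{ij}\le0.06\gamma$ and $|\tilde h_i-\tilde h_j|\le0.15\beta$. So the pair is close.
- If the classes differ, then by $(B3)$ either $q_{ij}\ge(0.8^2-0.02)\gamma$ or $|\tilde h_i-\tilde h_j|\ge0.85\beta$. So the pair is not close.

Once the close pairs have been examined, each sub-class has at most one free member in $G_2$. At most $B_2$ members of $G_2$ have partners outside $G_2$. All its other members have partners of their own class.

Call an index *wrong* for $c$ if it is unmatched or matched to another class, and let $L(c)$ count the wrong indices among all $N$. For the $c=(r,t,k,\tau)$ chosen above, $L(c)\le2B_2+R$ and $\log(1/\pi_c)\le r+t+3k+1$. Thus
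$$\min_c\{L(c)+\log(1/\pi_c)\}=O(B+b). \tag{8}$$

*(v) Voting.* The position $i^*$ of $\mathbf z$ is uniform and independent of the fully labeled list. The matchings are functions of that list. Let $p_c=\pi_ce^{-L(c)}/\Psi$, where $\Psi=\sum_c\pi_ce^{-L(c)}$, and define $\hat p_c$ in the same way from $\hat L$. Since $L-2\le\hat L\le L$, we have $\hat p_c\le e^2p_c$.

If the vote errs, the $c$ for which $i^*$ is wrong carry $\hat p$-weight at least $1/2$. Averaging over $i^*$, the conditional probability of this event is at most $(2e^2/N)\sum_cp_cL(c)$. Since $\sum_c\pi_c\le1$, Jensen's inequality gives $\sum_cp_c\log(p_c/\pi_c)\ge0$. Therefore
$$\sum_cp_cL(c)\le-\log\Psi\le\min_c\{L(c)+\log(1/\pi_c)\}.$$
By (8), the vote errs with probability $O((EB+b)/N)=O(\varepsilon)$.

Finally, suppose that the preliminary check is passed and gives a wrong label. Then some index $i$ differs in class from $\nu(i)$. Let $i_0$ be the first such index, which is a function of the fully labeled list. Passing the check forces $i^*\in\{i_0,\nu(i_0)\}$. This has probability at most $2/N\le2\varepsilon$. □

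*Proof of Theorem 2* Let $\varepsilon_1,\ldots,\varepsilon_4$ be the four terms of (2), each truncated at 1. It suffices to bound the worst case risk from below by a universal multiple of each. We may average over random choices of the problem.

Put $L=\lfloor(R-1)/2\rfloor\ge R/4$. Each construction has at most $L$ blocks, and each block has at most two sub-classes, of equal weight. When there are two, they belong to class-1 and class-2. Any remaining probability goes to a point mass, and unused sub-classes are point masses of weight zero. We describe each block around the origin. The blocks and the extra point masses are then translated far apart by fixed vectors, so $(B3)$ needs checking only within blocks.

*First term.* Take $L$ point masses, each of weight $w=\min\{1/L,1/(2n)\}$, with independent fair labels. With probability $Lw(1-w)^n\ge Lw/2$, the test case is one of these points and is absent from the training sample. The risk is therefore at least $Lw/4\ge\varepsilon_1/32$.

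*Second term.* For $k\le\min(L,d)$, let block $k$ consist of a point mass at $\mathbf 0$ and the uniform distribution on $\{\mathbf 0,2\sqrt\gamma\,\mathbf e_k\}$. The squared distance between the means and the difference between the traces both equal $\gamma$, so $(B3)$ holds. The variances in $(B2)$ vanish.

Give block $k$ weight at most $\lambda_k/\gamma$, with total weight $\min(1,\sum_{k\le L}\lambda_k/\gamma)\ge\varepsilon_2/4$. Then $\bar\Sigma\preceq\operatorname{diag}(\lambda_k)$, which gives $(B1)$. The Bayes risk within a block is $1/4$, so the risk is at least $\varepsilon_2/16$.

*Third term.* Put $w=\varepsilon_3/(10L)$ and $m=nw$. If $m<1$, then $\varepsilon_3\le10\varepsilon_1$. If $\lambda_{R+1}>w\gamma$, then $\varepsilon_3\le10\varepsilon_2$. We may therefore assume that $m\ge1$ and that $u_k:=\lambda_k/w\le\gamma$ for $k>R$. Now
$$\sum_{k>R}u_k^2=\frac F{w^2}\ge\frac{\varepsilon_3^3n\gamma^2}{R^2w^2}=\frac{1000L^3}{R^2}\,m\gamma^2\ge62Lm\gamma^2.$$

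Deal the coordinates $k>R$ cyclically to $L$ blocks. As the $u_k$ are non-increasing, the block sums of $u_k^2$ differ by at most $\gamma^2$. So each is at least $61m\gamma^2$. Discard the zero values, and round each remaining $u_k$ down to the nearest number $2^{-j}\gamma$ with integer $j\ge0$. Every block sum is still at least $15m\gamma^2$.

Let $K=\lceil4m\rceil\le5m$. Within a block, split the coordinates with rounded value $u$ into as many groups of size $K\gamma/u$ as possible. A group $g$ with value $u_g$ contributes $K\gamma u_g$ to the block sum. The leftover coordinates contribute at most $\sum_{j\ge0}K\gamma\,2^{-j}\gamma=2K\gamma^2$. Since the block sum is at least $3K\gamma^2$, we have $\sum_gu_g\ge\gamma$. Retain a collection of groups with $a:=\sum_gu_g\in[\gamma,2\gamma]$.

Give each block weight $w$. An observation from a block selects one coordinate uniformly from each retained group, independently across groups. It equals $\pm\sqrt{K\gamma}$ at the selected coordinates and 0 elsewhere. In class-1, the sign at coordinate $k$ is a parameter $\omega_k\in\{-1,1\}$. In class-2, fresh fair signs are drawn for every observation.

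In class-1, group $g$ contributes $u_g$ to $\|\boldsymbol\mu\|^2$ and exactly $K\gamma-u_g$ to $\|\mathbf X-\boldsymbol\mu\|^2$. In class-2, the mean is zero and the latter contribution is $K\gamma$. So the variances in $(B2)$ vanish, and both gaps in $(B3)$ equal $a\ge\gamma$. In either class, the groups are independent and the second moment matrix on $g$ is $u_gI$. Different blocks use disjoint coordinates, so $\bar\Sigma\preceq\operatorname{diag}(\lambda_k)$.

Now draw the $\omega_k$ as independent fair signs. Two observations from the same block select a common coordinate with probability at most $a/(K\gamma)\le1/(2m)$. The expected number of training observations in a block is $m$. So, with probability at least $1/2$, a test case from a block shares no selected coordinate with the training sample. On that event, given the training sample and the selected coordinates, its signs are independent and fair under both classes. Every classifier then errs with probability $1/2$. The risk is thus at least $Lw/4=\varepsilon_3/40$.

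*Fourth term.* Assume that $\varepsilon_4>0$, and use one block of weight $\varepsilon_4$. Let $\mathbf U$ have coordinates $\pm\sqrt{\lambda_k/\Lambda}$ with independent fair signs, so that $\|\mathbf U\|=1$. Put $\mathbf X=\sqrt\rho\,\mathbf U$, where $\rho$ is independent of $\mathbf U$. It is uniform on $\{0,\beta\}$ in class-1 and on $\{\beta,2\beta\}$ in class-2.

The traces differ by $\beta$. Also, $\bar\Sigma=(\varepsilon_4\beta/\Lambda)\operatorname{diag}(\lambda_k)\preceq\operatorname{diag}(\lambda_k)$, and the sum in $(B2)$ is $\varepsilon_4\beta^2/4\le V$. The two classes are indistinguishable when $\rho=\beta$, so the risk is at least $\varepsilon_4/4$. □

*Proof of Theorem 3* (a) For independent $\mathbf X,\mathbf X'\sim P_s$, the variables $\|\mathbf X-\boldsymbol\mu_s\|^2$, $\|\mathbf X'-\boldsymbol\mu_s\|^2$ and $(\mathbf X-\boldsymbol\mu_s)^T(\mathbf X'-\boldsymbol\mu_s)$ are uncorrelated. Hence
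$$v\ge Var\|\mathbf X-\mathbf X'\|^2=2\,Var\|\mathbf X-\boldsymbol\mu_s\|^2+4\operatorname{tr}\Sigma_s^2.$$
So $(B2)$ holds with $V=v$, and $\operatorname{tr}\bar\Sigma^2\le v$ by convexity. Taking the $\lambda_k$ to be the eigenvalues of $\bar\Sigma$ gives $\kappa\le\sqrt{Rv}$ and $F\le v$.

We may assume that $x=\sqrt{Rv}/\gamma\le1$. Then
$$\varepsilon\le R/n+x+(R/n)^{1/3}x^{2/3}+x^2\le3(R/n+x),$$
and Theorem 1 applies.

(b) Let $\Xi=\sum_{i<j}|D_{ij}-ED_{ij}|$, where we condition on the position of $\mathbf z$. Then $P(\Xi\ge\gamma)\le N^2\sqrt v/\gamma$. The dissimilarity that defines $\nu$ differs from $\psi_{ij}=\sum_{l\ne i,j}|ED_{il}-ED_{jl}|$ by at most $\Xi$.

If $s_i=s_j$, then $\psi_{ij}=0$. If the classes differ, put $a=\|\boldsymbol\mu_{s_i}-\boldsymbol\mu_{s_j}\|^2$ and $\delta=\theta_{s_i}-\theta_{s_j}$. Keeping one index $l$ from each of the two sub-classes, (1) gives
$$\psi_{ij}\ge|\delta-a|+|\delta+a|=2\max(|\delta|,a)\ge2\gamma.$$
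Thus, when $\Xi<\gamma$, every $i$ has the same class as $\nu(i)$. The preliminary check is then passed and gives the correct label. □

*Proof of Proposition 1* Let $n\ge12$, $d=2m+1$ and $\delta=n^{-1/2}$. A class-1 observation is $\sqrt d\,\mathbf U$, where the first $m$ coordinates of $\mathbf U$ are independent fair signs divided by $\sqrt m$, and the rest are 0. A class-2 observation is $\sqrt d\,\mathbf e_d$ with probability $1-\delta$. Otherwise it is *rare*, and equals $\sqrt d\,\mathbf e_k$ with $k$ uniform on $\{m+1,\ldots,2m\}$.

We have $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2\ge(1-\delta)^2d\ge d/2$. Squared distances have variance 0 between the classes, $4d^2/m$ within class-1, and at most $8\delta d^2$ within class-2. So $v=o(d^2)$ when $n,m\to\infty$.

Fix $n$, and condition on the labels and on which observations are rare. Suppose that class-1 has $n_1\ge n/3$ members $\sqrt d\,\mathbf U_1,\ldots,\sqrt d\,\mathbf U_{n_1}$, and that some observation is rare. This has probability tending to 1 with $n$. Let $\mathbf z=\sqrt d\,\mathbf U_0$ come from class-1.

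As $m\to\infty$, the rare observations are distinct with probability tending to 1. By the multivariate central limit theorem, the variables $\sqrt m\,\mathbf U_i^T\mathbf U_j$, $i<j$, converge jointly to independent standard normal variables $g_{ij}=g_{ji}$. Also,
$$\|\mathbf U_i-\mathbf U_j\|=\sqrt2-\mathbf U_i^T\mathbf U_j/\sqrt2+O_P(1/m).$$

Let $f(\mathbf x)$ be the $p$-th power of the $l_p$ distance between the transforms of $\mathbf z$ and $\mathbf x$. The variables $(2m)^{p/2}\{f(\mathbf x)-2^{p/2}\}$ then converge jointly to
$$\sum_{l=1}^{n_1}|g_{0l}|^p\quad\text{for rare }\mathbf x,\qquad\sum_{1\le l\le n_1,\,l\ne i}|g_{0l}-g_{il}|^p-\mathbf 1\{p=1\}\,g_{0i}\quad\text{for }\mathbf x=\sqrt d\,\mathbf U_i.$$
Divide by $n_1$ and let $n\to\infty$. The first expression tends to $E|g_{01}|^p$ in probability. The second tends to the larger value $2^{p/2}E|g_{01}|^p$. This holds uniformly in $i$, because a fourth moment bound gives each fixed deviation probability $O(n_1^{-2})$.

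Choose $m=m(n)\ge n^2$ growing fast enough. With probability tending to 1, a rare observation is then strictly closer to $\mathbf z$ in the transformed space than every class-1 observation. □
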